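# Rejection Depth: A Conditional Subexponential Dichotomy for Counting with Negation and Max-CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the answers to a conjunctive query with negation (#CQ¬) and solving Max-CSP are tractable on β-acyclic hypergraphs and on several larger classes. It has remained open how far such structural restrictions can reach.

We answer this question at the scale of subexponential time, when the domain is part of the input and unary constraints are allowed. We introduce the *rejection depth* $\mathrm{rd}(H)$ of a hypergraph and solve both problems in time $\|I\|^{O(\mathrm{rd}(H)+1)}$. Conversely, every large hypergraph of size $n$ and rejection depth at least $n^{\varepsilon}$ encodes 3-SAT on $n^{\Omega(\varepsilon^2)}$ clauses, by a non-uniform polynomial-time Turing reduction. Suppose that, for some $\gamma>0$, 3-SAT on $m$ clauses needs circuits of size $2^{m^\gamma}$ for all large $m$. Then either problem is solvable in subexponential time on an arbitrary hypergraph class if and only if the class has rejection depth $n^{o(1)}$.

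## 1 Introduction

A negative literal over an empty relation constrains nothing, and neither does a Max-CSP constraint of weight zero. For these problems a hypergraph is therefore at least as hard as each of its subhypergraphs. This is why their structural theory starts from β-acyclicity, which makes SAT [20], negative queries [6], and counting and optimization [7] tractable.

Several larger tractable classes are known. Lanzinger [16] introduced nest-set width and asked where the limit of tractability lies and whether his results extend to counting. Capelli, Carmeli, Irwin and Salvati [8] obtained counting and direct access under the more general hyperorder widths, and Frisk and Koutris [11] obtained constant-delay enumeration. A second line leads from MIM-width [23] to the point-width of Carbonnel, Romero and Živný [9], who name a characterization of the tractable classes for Max-CSP as the ultimate goal.

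Much less is known about the converse. For bounded arity, treewidth is decisive [14]. There is also a dichotomy for SAT on finitely defined classes of incidence graphs closed under self-intersection [10]. For unbounded arity, Marx's classification [19] concerns positive queries and treats the hypergraph as a parameter. That viewpoint hides the main difficulty of our problems, since a parameterized algorithm can afford to try every subset of the edges.

We classify all hypergraph classes in terms of combined complexity. The classification rests on a game. One player proposes an edge. The other either *rejects* it, which deletes the edge, or *accepts* it, which deletes its vertices. Rejection depth is the number of acceptances needed to take the hypergraph apart, where components are played separately and rejections are free. Our lower bound uses the following assumption.

**Hypothesis 1.1.** There is a $\gamma>0$ such that, for all sufficiently large $m$, every circuit deciding 3-SAT on formulas with at most $m$ clauses has size at least $2^{m^\gamma}$.

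**Theorem 1.2.** *Let $\mathcal H$ be any class of hypergraphs. Consider #CQ¬ or Max-CSP over $\mathcal H$, with the domain part of the input and unary constraints allowed.*

1. *If $\mathrm{rd}(H)\le |H|^{o(1)}$ on $\mathcal H$, the problem is solvable in time $2^{\|I\|^{o(1)}}$.*
2. *Otherwise, under Hypothesis 1.1, there is a $\gamma'>0$ such that it is not solvable in time $O(2^{\|I\|^{\gamma'}})$.*

The class need not be hereditary, recursively enumerable, or of bounded arity. In detail, we contribute the following.

- We solve both problems in time $\|I\|^{O(\mathrm{rd}(H)+1)}$, with no decomposition supplied. We also decide $\mathrm{rd}(H)\le p$ in time $|H|^{O(p+1)}$.
- We show that bounded nest-set width implies logarithmic rejection depth.
- We prove an unconditional obstruction theorem. A hypergraph of size $n$ has rejection depth $2^{O(\sqrt{\log n\log k})}$ unless it contains a *thin $k$-clique* or a *$k$-switchboard*. The first is a low-congestion embedding of a familiar kind. The second is new: it is a system of paths that can be rerouted around any chosen subset of certain edges.
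- We show that each obstruction, given as advice, encodes 3-SAT.

Theorem 1.2 does not locate the boundary of polynomial time. Its lower bound is also proved only for counting and optimization over unbounded domains. For SAT and for deciding queries with negation we claim only the upper bound.

Section 2 fixes notation. Section 3 defines rejection depth and gives the algorithms, and Section 4 compares it with earlier widths. Section 5 proves the obstruction theorem and Section 6 the lower bound. Section 7 lists open questions.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ is the binary logarithm. For a statement $S$, the bracket $[S]$ is $1$ if $S$ holds and $0$ otherwise. We use one result from extremal graph theory.

**Proposition 2.1** ([4, 15]). *There is an integer $c_0$ such that every graph with $z\ge1$ nodes and at least $c_0k^2z$ edges contains a subdivision of $K_k$.*

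### 2.1 Hypergraphs, Positions & Paths

A hypergraph $H=(V,E)$ has non-empty edges, and its size is $|H|=|V|+|E|$. A *position* of $H$ is a pair $G=(U,F)$ with $U\subseteq V$ and $F\subseteq E$. Edges disjoint from $U$ are always dropped from $F$. We regard $H$ as a position and write $G'\subseteq G$ for inclusion in both coordinates. For $e\in F$ let

$$G-e=(U,\,F\setminus\{e\}),\qquad G/e=(U\setminus e,\,F\setminus\{e\}).$$

A *walk* in $G$ is a sequence $v_0,e_1,v_1,\dots,e_p,v_p$ with $v_i\in U$, $e_i\in F$, $v_{i-1},v_i\in e_i$ and $v_0\ne v_p$. Its *vertices* are the $v_i$, and it *uses* the edges $e_i$. It is a *path* if its vertices are distinct. An edge *meets* a walk if it contains one of its vertices. Components of a position are defined by walks in the usual way.

### 2.2 Queries & Max-CSP

An instance of **#CQ¬** is a conjunction of positive and negative relational literals, together with a database that lists the domain and the relations. The task is to count the satisfying assignments.

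An instance of **Max-CSP** is a sum of non-negative rational functions over a listed domain. As in [9], each function is given by the list of tuples on which it is non-zero, with their values. The task is to compute the maximum of the sum.

An instance $I$ is *over $H$* if its variables are the vertices of $H$ and its scopes are the edges of $H$, possibly together with singletons. Singleton scopes are also added in [16], to make queries safe. An edge that we do not need can be given an empty negative literal or the zero function. We write $\|I\|$ for the encoding length and assume $\|I\|\ge|H|$.

## 3 Rejection Depth

**Definition 3.1 (Rejection Depth).** A position without edges has $\mathrm{rd}(G)=0$. For a disconnected position, $\mathrm{rd}(G)$ is the maximum over its components. For a connected position $G=(U,F)$ with $F\neq\emptyset$,

$$\mathrm{rd}(G)=\min_{e\in F}\ \max\{\mathrm{rd}(G-e),\ 1+\mathrm{rd}(G/e)\}.$$

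**Example 3.2.** A chain $e_1\subset\dots\subset e_m$ has rejection depth $1$, as one can always choose the largest remaining edge. A complete graph on $N\ge 2$ vertices has rejection depth at least $\lfloor N/2\rfloor$. Adding an edge that contains all vertices makes it α-acyclic, but does not lower its rejection depth.

**Lemma 3.3.**

1. *If $G'\subseteq G$, then $\mathrm{rd}(G')\le\mathrm{rd}(G)$.*
2. *For every position $G$ and every edge $e$ of $G$, we have $\mathrm{rd}(G)\le\max\{\mathrm{rd}(G-e),1+\mathrm{rd}(G/e)\}$.*

*Proof.* For (1), use induction on the size of $G$. We may assume that $G'$ is connected and has an edge. If $G$ is disconnected, then $G'$ lies in one component and induction applies. Otherwise let $e$ attain the minimum for $G$. If $e$ is not an edge of $G'$, then $G'\subseteq G-e$. If it is, then $G'-e\subseteq G-e$ and $G'/e\subseteq G/e$. Induction gives the claim in both cases.

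For (2), apply the definition and (1) to the component containing $e$. All other components are contained in $G-e$. ∎

We describe upper bounds by strategies. *Proposer* names an edge $e$ of the current position $G$. An opponent either rejects it, moving to $G-e$, or accepts it, moving to $G/e$. Proposer *forces* a property *at cost $c$* if she can always reach a position with that property after at most $c$ acceptances. By Lemma 3.3(2) and induction on her strategy:

> (∗) If Proposer can force at cost $c$ that every component has rejection depth at most $p$, then $\mathrm{rd}(G)\le c+p$.

**Theorem 3.4.** *Whether $\mathrm{rd}(H)\le p$ can be decided in time $|H|^{O(p+1)}$. Instances of #CQ¬ and Max-CSP over $H$ can be solved in time $\|I\|^{O(\mathrm{rd}(H)+1)}$.*

*Proof.* To test $\mathrm{rd}(G)\le p$, treat the components separately. In a component with an edge, search recursively for an $e$ with $\mathrm{rd}(G/e)\le p-1$. If there is none, the answer is no. If there is one, Lemma 3.3 shows that $\mathrm{rd}(G)\le p$ exactly when $\mathrm{rd}(G-e)\le p$, so we continue with $G-e$. This makes at most $|H|^2$ calls with bound $p-1$, which proves the first claim.

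For #CQ¬, merge the literals with scope $e$ into one function $c_e+g_e$, where $c_e\in\{0,1\}$ and $g_e$ vanishes outside a list of at most $\|I\|$ tuples. Treat the additional unary literals as vertex weights. For a position $G=(U,F)$ and an assignment $\rho$ to $\bigcup F\setminus U$, let $Z(G,\rho)$ be the sum, over all assignments to $U$, of the product of the weights of $U$ and the functions of $F$.

This quantity is multiplicative over components, and it is immediate for an isolated vertex. Moreover,

$$Z(G,\rho)=c_e\,Z(G-e,\rho)+\sum_{a} g_e(a)\,\mu(a)\,Z(G/e,\rho\cup a).$$

Here $a$ ranges over the listed tuples of $e$ that agree with $\rho$. The factor $\mu(a)$ is the product of the weights of the newly assigned vertices and the values of the other functions that become fully assigned.

For Max-CSP, optima add over components. The optimum for $G$ is the larger of the optimum for $G-e$ and the best value obtained by fixing a listed tuple of $e$. This is correct because the function on $e$ is non-negative and vanishes off its list.

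In both recursions, choose $e$ as in Definition 3.1, using the first claim. The calls reached without fixing a tuple branch on each edge only once. They spawn polynomially many calls of smaller rejection depth, and the time bound follows. ∎

## 4 Rejection Depth vs. Nest-Set Width

A non-empty vertex set $s$ is a *nest-set* if the sets $e\setminus s$, for the edges $e$ intersecting $s$, form a chain. An edge giving the largest of these sets is a *guard*. The *nest-set width* $\mathrm{nsw}(H)$ is the least $w$ such that $H$ can be emptied by repeatedly deleting nest-sets of size at most $w$. It does not increase when vertices or edges are deleted [16]. The *β-hypertree width* is the maximum hypertree width of a subhypergraph [13].

**Proposition 4.1.** *For every non-empty hypergraph $H$ of size $n$,*

$$\beta\text{-}\mathrm{hw}(H)\le3\,\mathrm{rd}(H)+1\qquad\text{and}\qquad \mathrm{rd}(H)\le(\mathrm{nsw}(H)+1)(\log n+1).$$

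*Proof.* Take a subhypergraph. In each component, accept an optimal edge and recurse on the remaining components. Let the bag of a recursion node consist of the vertices deleted at that node and its ancestors. The vertices of any edge are deleted along a single branch, so this is a tree decomposition. By Lemma 3.3, each bag is covered by at most $\mathrm{rd}(H)$ edges of the subhypergraph. The first inequality now follows from $\mathrm{hw}\le3\,\mathrm{ghw}+1$ [2].

For the second, let $w=\mathrm{nsw}(H)$. Every connected position with an edge has a tree decomposition whose bags are contained in sets $e\cup s$, with $e$ an edge and $|s|\le w$. To obtain it, delete a nest-set $s$ with guard $e$, decompose the rest, and attach the bag $e\cup s$ to a bag containing $e\setminus s$. As in any tree decomposition, deleting some bag leaves components with at most half the vertices.

Start with a position on $N$ vertices. While some component with an edge has more than $N/2$ vertices, Proposer takes such a bag for it and proposes $e$. After the first acceptance, she goes through the vertices of $s$ and proposes edges containing each one until it is deleted or isolated. At cost $w+1$, every component with an edge then has at most $N/2$ vertices. Now iterate using (∗). ∎

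## 5 Obstructions to Small Rejection Depth

Fix a hypergraph $H$ of size $n$ and an integer $2\le k\le n$. Throughout Sections 5 and 6 we use

$$r=\lceil \log n/\log k\rceil,\qquad d=c_0k^2,\qquad t=4d+1 .$$

Note that $k^r\ge n$. This section proves the following theorem, whose terms are defined next.

**Theorem 5.1.** *There is an absolute constant $c_1$ such that, if $H$ has no thin $k$-clique and no $k$-switchboard, then $\mathrm{rd}(H)\le2^{c_1\sqrt{\log n\log k}}$.*

### 5.1 Thin Cliques & Switchboards

**Definition 5.2 (Thin Clique).** A *thin $k$-clique* consists of a subdivision $\Gamma$ of $K_k$, a vertex $w_j$ of $H$ for each node $j$ of $\Gamma$, and a path from $w_j$ to $w_{j'}$ for each edge $jj'$ of $\Gamma$. No edge used by these paths may meet $r+1$ paths that belong to pairwise disjoint edges of $\Gamma$.

A *linkage* in a position is a possibly empty sequence $\mathcal P=(P_1,\dots,P_m)$ of paths with the following property: every edge used by one of the paths meets at most $r$ of them and contains at most two vertices of each. Edges that are not used are unrestricted. Every vertex lies on at most $r$ paths of a linkage, so $m\le rn$. A linkage in a position is also a linkage in $H$.

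A *test* is a tuple $\theta=(e,j,v,j',v')$ with $e\in E$, $j<j'$ in $[m]$, and $v,v'\in e$. Its *label* is $\{j,j'\}$. A linkage *passes* $\theta$ if $v$ lies on $P_j$ and $v'$ lies on $P_{j'}$. It *avoids* $\theta$ if $e$ meets none of its paths. It may do neither.

A family of linkages *shatters* a set $T$ of tests if, for every $T'\subseteq T$, some member avoids all tests in $T'$ and passes all tests in $T\setminus T'$.

**Definition 5.3 (Switchboard).** A *$k$-switchboard* consists of a list of ends $(a_j,b_j)_{j\in[m]}$, a subdivision $\Gamma$ of $K_k$ with nodes in $[m]$, and $k$ tests with label $\{j,j'\}$ for each edge $jj'$ of $\Gamma$. The linkages of $H$ with these ends must shatter the set of all these tests.

As an illustration, take many parallel routes that run through a long sequence of stages. In each stage every route has an upper and a lower branch, and one edge contains a vertex of every upper branch. Choosing all upper or all lower branches independently in each stage shatters tests on these edges. A general switchboard need not have such a product structure. Its exponentially many linkages may be unrelated to one another.

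For disjoint vertex sets $A,B$, let $\alpha_G(A,B)$ be the largest size of a linkage in $G$ whose paths run from $A$ to $B$. It cannot increase during a play.

**Lemma 5.4.** *Let $\kappa\ge 1$ be an integer. Suppose there is a probability distribution on walks from $A$ to $B$ in $G$ such that every edge of $G$ meets the chosen walk with probability at most $1/(\kappa k)$. Then $\alpha_G(A,B)\ge\kappa$.*

*Proof.* Sample $\kappa$ walks independently. A fixed edge meets more than $r$ of them with probability at most $\binom{\kappa}{r+1}(\kappa k)^{-r-1}<1/n$. Choose an outcome in which no edge of $G$ does, and let $S$ be the set of used edges. Replace each walk by a shortest walk with the same ends that uses only its own vertices and edges of $S$. Each new walk is a path, and no edge of $S$ contains three of its vertices. ∎

### 5.2 Relation to Previous Work

Without rejections, our game resembles hypertree-depth [1]. Charging only one side of a branching is the principle behind quasi-polynomial independent set algorithms [12, 22], and Lemma 5.7 is an argument of that kind. Turning flows into embeddings follows Marx [18, 19], and ball growing follows Leighton and Rao [17]. Lemma 5.5 adapts Pajor's count of shattered sets [21], in the way Alon, Hanneke, Holzman and Moran [3] use it for partial concept classes.

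The reason to look for a second obstruction is that excluding grid-like substructures need not make a problem easy. Bonnet and Chang showed that independent set stays NP-hard when a grid is excluded as an induced minor (see the account in [5]). What is new here is the switchboard, the recursion of Section 5.4, and the reduction of Section 6.2.

### 5.3 Types of Linkages

The next lemma is the only place where we use the absence of switchboards directly.

**Lemma 5.5.** *Suppose $H$ has no $k$-switchboard, and let $M\ge2$. The linkages of $H$ with at most $M$ paths can be partitioned into $\exp(O(kM^2\log n\log(nM)))$ types such that any $\mathcal P,\mathcal P'$ of the same type satisfy the following.*

1. *They have the same list of ends.*
2. *Every edge that meets at least $t$ paths of $\mathcal P$ meets a path of $\mathcal P'$.*

*Proof.* For a family $\mathcal F$ of linkages with common ends, let $\mathrm{Sh}(\mathcal F)$ consist of the sets of tests that $\mathcal F$ shatters and that have at most $k$ tests of each label. Put $\Phi(\mathcal F)=|\mathrm{Sh}(\mathcal F)|$. If $\mathcal F$ is non-empty, then

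$$1\le\Phi(\mathcal F)\le(n^3+1)^{kM^2}.$$

Given $\mathcal P$, start with the family of all linkages having the same ends. Consider the statements "passes $\theta$" and "avoids $\theta$" that are true of $\mathcal P$. As long as restricting the family by one of them multiplies $\Phi$ by at most $3/4$, do so, using the first such statement in a fixed order. This stops after $O(kM^2\log n)$ steps. The type of $\mathcal P$ is its list of ends together with the statements used. There are at most $2n^3M^2$ statements, which gives the bound on the number of types.

Let $\mathcal P,\mathcal P'$ have the same type, so that both processes stop at the same family $\mathcal F$. Suppose an edge $e$ meets no path of $\mathcal P'$ but meets $P_j$ for all $j$ in a set $J$ of size $t$.

Call a label *full* in $T\in\mathrm{Sh}(\mathcal F)$ if $T$ has $k$ tests with that label. The full labels of $T$ form a graph with no subdivision of $K_k$. By Proposition 2.1, fewer than $dt$ of them lie inside $J$. Since $dt/\binom t2=1/2$, some pair $j<j'$ in $J$ is full in at most half of the members of $\mathrm{Sh}(\mathcal F)$.

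Choose $v,v'\in e$ on $P_j$ and $P_{j'}$ respectively, and let $\theta=(e,j,v,j',v')$. Let $\mathcal F_1$ and $\mathcal F_0$ be the members of $\mathcal F$ that pass and avoid $\theta$. Then $\mathcal P\in\mathcal F_1$ and $\mathcal P'\in\mathcal F_0$.

Every set in $\mathrm{Sh}(\mathcal F_0)\cup\mathrm{Sh}(\mathcal F_1)$ lies in $\mathrm{Sh}(\mathcal F)$ and omits $\theta$. If $T$ lies in both and $\{j,j'\}$ is not full in $T$, then $T\cup\{\theta\}$ also lies in $\mathrm{Sh}(\mathcal F)$. Hence

$$\Phi(\mathcal F)\ \ge\ \Phi(\mathcal F_0)+\Phi(\mathcal F_1)-\tfrac12\Phi(\mathcal F).$$

So one of $\Phi(\mathcal F_0),\Phi(\mathcal F_1)$ is at most $\frac34\Phi(\mathcal F)$. Then one of the two processes would not have stopped, a contradiction. ∎

Accepting an edge that meets many paths of one linkage thus destroys every linkage of its type. We use this to concatenate paths from different linkages. An *$h$-chain* in $U$ is a sequence $u_0,\dots,u_p$ of vertices of $U$ with $p\le h$, $u_0\ne u_p$, and consecutive vertices distinct. The pairs $\{u_{i-1},u_i\}$ are its *steps*. They need not lie in an edge.

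**Lemma 5.6.** *Suppose $H$ has no $k$-switchboard. Let $G=(U,F)$ be a position, let $\Lambda,h\ge1$ be integers, and let $\Pi$ be a non-empty polytope of probability distributions on $h$-chains in $U$. Then at least one of the following holds.*

**(a)** *There are a position $G'\subseteq G$, a $\pi\in\Pi$ and a distribution on walks in $G'$ whose ends are distributed like those of a $\pi$-random chain. Every edge of $G'$ meets the chosen walk with probability at most $t/\Lambda$.*

**(b)** *At cost $(k\Lambda h\log n)^{O(1)}$, Proposer can force a position $G'$ for which there is a graph $\Delta$ on $U$ such that*

- *(b1) no $\pi\in\Pi$ is supported on chains all of whose steps are edges of $\Delta$, and*
- *(b2) every linkage in $G'$ has at most $\Lambda h$ paths whose ends are non-adjacent in $\Delta$.*

*Proof.* Assume that (a) fails, and apply Lemma 5.5 with $M=\Lambda h+1$. For a chain $C$, let the vector $y_C$ count how often each unordered pair from $U$ is a step. For a type $\tau$, let $y_\tau$ count how often each pair forms the ends of a path.

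For $G'\subseteq G$, let $\mathcal X(G')$ be the set of probability distributions $x$ on the types that occur in $G'$ such that

$$\sum_\tau x_\tau y_\tau\ \ge\ \Lambda\,\mathbb E_{C\sim\pi}\,y_C\qquad\text{for some }\pi\in\Pi. \tag{1}$$

This set is a polytope, and it can only shrink during a play. Proposer plays until it is empty.

*Finding a move.* Let $x\in\mathcal X(G')$ have maximum entropy, and let $\pi$ witness (1). Choose a linkage $\mathcal P_\tau$ in $G'$ of each type that occurs. We claim that some edge $e$ of $G'$ meets at least $t$ paths of $\mathcal P_\tau$ for a set of types of $x$-measure greater than $1/M$.

Otherwise, every edge of $G'$ meets on average at most $(t-1)+M\cdot\frac1M=t$ paths of $\mathcal P_\tau$. Draw a chain from $\pi$. Replace each step by a random path with those ends, choosing each such path of $\mathcal P_\tau$ with probability proportional to $x_\tau$. By (1), each path of $\mathcal P_\tau$ is chosen at most $x_\tau/\Lambda$ times in expectation. So each edge of $G'$ meets the resulting walk with probability at most $t/\Lambda$. This is (a), a contradiction.

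*The cost.* Proposer proposes this edge $e$. A rejection does not increase the maximum entropy. After an acceptance, no linkage is met by $e$. By Lemma 5.5(2), types of total $x$-measure greater than $1/M$ no longer occur.

Let $x'\in\mathcal X(G'/e)$. Then $x'\in\mathcal X(G')$, so the derivative of the entropy at $x$ towards $x'$ is not positive. This means $-\sum_\tau x'_\tau\ln x_\tau\le\mathrm{Ent}(x)$. Together with Jensen's inequality,

$$\mathrm{Ent}(x')\le\mathrm{Ent}(x)+\sum_\tau x'_\tau\ln\frac{x_\tau}{x'_\tau}\le\mathrm{Ent}(x)+\ln\Bigl(1-\frac1M\Bigr)\le\mathrm{Ent}(x)-\frac1M .$$

The initial entropy is at most the logarithm of the number of types. This bounds the number of acceptances as claimed. Every move deletes an edge, so the play ends.

*The final position.* Now $\mathcal X(G')=\emptyset$. The polytope of right-hand sides of (1) is then disjoint from the downward closure of the convex hull of the vectors $y_\tau$ of the occurring types. That hull contains $0$, because of the empty linkage. A separating hyperplane therefore gives, after scaling, a vector $\ell\ge0$ with

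$$\ell\cdot y_\tau\le1\ \text{ for all occurring }\tau,\qquad \Lambda\,\mathbb E_{C\sim\pi}\,\ell\cdot y_C\ge1\ \text{ for all }\pi\in\Pi.$$

Let $\Delta$ consist of the pairs with $\ell(u,v)<1/(\Lambda h)$. The second inequality gives (b1). If (b2) failed, then $M$ paths with non-adjacent ends would form a linkage violating the first inequality. ∎

### 5.4 Separating Two Sets

We next prove a Menger-type statement: Proposer can cheaply separate two sets that have no large linkage between them. Paths consisting of one edge are easy to destroy.

**Lemma 5.7.** *If $\alpha_G(A,B)<\kappa$, then Proposer can force at cost $O(\kappa k\log n)$ that no edge contains remaining vertices of both $A$ and $B$.*

*Proof.* Consider the pairs in $A\times B$ of remaining vertices that lie in a common remaining edge, and view each as a one-edge path. While there are such pairs, Lemma 5.4 applied to the uniform distribution gives an edge that meets more than a $1/(\kappa k)$ fraction of them. Proposer proposes it. An acceptance removes that fraction, no move creates a pair, and initially there are at most $n^2$ pairs. ∎

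The *middle* of $(A,B)$ is the set of remaining vertices outside $A\cup B$. The next lemma shrinks the middle by a large factor. Its essential feature is that the bound on linkages grows by a factor that does not depend on $L$.

**Lemma 5.8.** *Suppose $H$ has no $k$-switchboard. Let $A,B$ be disjoint non-empty sets of vertices of $G$ with $\alpha_G(A,B)<\kappa$ and with a middle of size $N$. For every integer $L\ge1$, Proposer can force at cost $(\kappa kL\log n)^{O(1)}$ a position $G''$ with disjoint sets $A'\supseteq A$ and $B'\supseteq B$ such that $\alpha_{G''}(A',B')<9tk\kappa$ and the middle of $(A',B')$ has size at most $2N/L$.*

*Proof.* Put $\Lambda=tk\kappa$ and $h=4L$. Let $\Pi$ consist of all distributions on $h$-chains from $A$ to $B$. Outcome (a) of Lemma 5.6 would give $\alpha_G(A,B)\ge\kappa$ by Lemma 5.4. So Proposer forces outcome (b).

Let $X_i$ be the set of vertices of $U$ at $\Delta$-distance at most $i$ from $A$, with $X_{-1}=\emptyset$. By (b1), $X_h\cap B=\emptyset$. For $0\le i<h$ put

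$$A_i=X_i\supseteq A,\qquad B_i=U\setminus X_{i+1}\supseteq B.$$

No edge of $\Delta$ joins $A_i$ to $B_i$. By (b2), $\alpha_{G'}(A_i,B_i)\le\Lambda h$. Proposer applies Lemma 5.7 to each of these $h$ pairs in turn. In the resulting position $G''$, no edge contains remaining vertices of both $A_i$ and $B_i$, for any $i$.

For each of the $L$ indices $i=0,4,\dots,h-4$, take a maximum linkage from $A_i$ to $B_i$ in $G''$. Trim its paths so that their inner vertices lie in $X_{i+1}\setminus X_i$. Each trimmed path has an inner vertex, so all of its vertices lie in $X_{i+2}\setminus X_{i-1}$.

The paths for $i$ thus lie in $A_{i+2}$, while those for larger indices lie in $B_{i+2}$. No edge of $G''$ meets paths for two different indices, and so the union of these linkages is a linkage. By (b2),

$$\sum_i\alpha_{G''}(A_i,B_i)\le\Lambda h=4\Lambda L .$$

Fewer than $L/2$ indices therefore have $\alpha_{G''}(A_i,B_i)>8\Lambda$. The sets $X_{i+1}\setminus X_i$ are disjoint subsets of the old middle, so fewer than $L/2$ of them have more than $2N/L$ vertices. Any remaining index gives the required pair. ∎

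**Lemma 5.9.** *Suppose $H$ has no $k$-switchboard and $\alpha_G(A,B)<\kappa$. At cost $\kappa^{O(1)}2^{O(\sqrt{\log n\log k})}$, Proposer can force that no component intersects both $A$ and $B$.*

*Proof.* Let $s=\lceil\sqrt{\log n/\log k}\,\rceil$ and $L=4\lceil n^{1/s}\rceil$. Apply Lemma 5.8 $s$ times. Before each application, drop the deleted vertices from the two sets, and stop if one of them is empty. At the end the middle is empty, and the bound on linkages is $(9tk)^s\kappa$. Lemma 5.7 then separates the two sets.

Since $t=O(k^2)$, the total cost is polynomial in $\kappa$, $k^s$, $n^{1/s}$ and $\log n$. As $2\le k\le n$, each of the last three is $2^{O(\sqrt{\log n\log k})}$. ∎

### 5.5 Balanced Separation

*Proof of Theorem 5.1.* Let $G=(U,F)$ be a position with $N=|U|>8$. We show that Proposer can force all components to have at most $7N/8$ vertices, at cost $2^{O(\sqrt{\log n\log k})}$. Positions with at most $8$ vertices have rejection depth at most $8$, so the theorem follows from (∗) after $O(\log n)$ rounds.

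Put

$$z=512d+1,\qquad\Lambda=4tz^2k,\qquad h=2\lceil\log N\rceil.$$

Let $\Pi$ consist of the distributions on $h$-chains in $U$ under which every ordered pair of ends has probability at most $128/N^2$. It contains the uniform distribution on one-step chains. Apply Lemma 5.6.

*Outcome (a) is impossible.* Let $p(u,v)$ be the probability that the chosen walk has ends $(u,v)$. Choose $w_1,\dots,w_z\in U$ uniformly and independently. Then, independently for each $i<j$, declare the pair $ij$ *present* with probability $p(w_i,w_j)N^2/128$. For a present pair, draw a walk conditioned on having ends $(w_i,w_j)$ and shorten it to a path.

Each pair is present with probability exactly $1/128$. Hence, with probability at least $1/256$, at least $\binom z2/256=dz$ pairs are present. In that case the present pairs contain a subdivision of $K_k$.

A fixed pair receives a path met by a fixed edge of $G'$ with probability at most $t/(128\Lambda)$. These events are independent for pairwise disjoint pairs. So the probability that some edge of $G'$ meets the paths of $r+1$ disjoint pairs is at most

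$$n\Bigl(\frac{z^2t}{128\Lambda}\Bigr)^{r+1}=n\,(512k)^{-r-1}\le\frac1{512}.$$

Some outcome therefore contains a thin $k$-clique, contrary to assumption.

*Outcome (b) gives the separation.* Every set whose vertices have pairwise $\Delta$-distance at most $h$ has fewer than $N/8$ vertices. Otherwise, joining a uniformly random ordered pair of its distinct vertices by a shortest path in $\Delta$ would contradict (b1).

Repeat the following in $\Delta$ until no vertex is left. Choose a vertex, and take the least radius $\rho$ such that the ball of radius $\rho+1$ around it is at most twice as large as the ball of radius $\rho$. Then $\rho\le\log N$. Keep the smaller ball and remove the larger one from the graph.

The kept balls are pairwise non-adjacent. Together they have at least $N/2$ vertices, and each has fewer than $N/8$. They can thus be grouped into sets $A,B$ of size at least $N/8$ with no $\Delta$-edge between them. By (b2), $\alpha_{G'}(A,B)\le\Lambda h$, which is $k^{O(1)}\log n$. Proposer now applies Lemma 5.9. Afterwards every component misses $A$ or misses $B$. ∎

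## 6 Hardness Under Large Rejection Depth

Call a CNF formula *$k$-small* if its incidence graph has at most $k$ nodes and maximum degree three. We assume that clauses are non-empty and repeat no variable. A 3-CNF formula with $m$ clauses can be turned in polynomial time into an equisatisfiable $O(m)$-small formula [24].

**Theorem 6.1.** *Let $16\le k\le n=|H|$ and $\mathrm{rd}(H)>2^{c_1\sqrt{\log n\log k}}$. Given advice of length $n^{O(1)}$ that depends only on $H$ and $k$, satisfiability of $k$-small formulas can be decided in time $n^{O(r^2)}$ with an oracle for #CQ¬ over $H$. The same holds with an oracle for Max-CSP over $H$.*

The advice is $H$ together with the obstruction given by Theorem 5.1. For a switchboard it lists only the ends, the graph $\Gamma$ and the tests. It does not list the linkages.

Fix a $k$-small formula $\varphi$. Its incidence graph is a subgraph of $K_k$, so $\Gamma$ contains a subdivision $\Gamma_\varphi$ of it. This graph has maximum degree three and consists of clause nodes, variable nodes and subdivision nodes.

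### 6.1 Encoding with a Thin Clique

**Lemma 6.2.** *The conclusion of Theorem 6.1 holds if $H$ has a thin $k$-clique.*

*Proof.* Put one bit on each edge of $\Gamma_\varphi$. Require the bits at a variable or subdivision node to be equal, and the bits at a clause node to satisfy the clause. These conditions can be met exactly when $\varphi$ is satisfiable.

Keep only the paths that belong to $\Gamma_\varphi$. Each used edge of $H$ meets at most $6r$ of them, because a graph of maximum degree three with no matching of size $r+1$ has at most $6r$ edges. In particular, each vertex lies on at most $6r$ paths.

The value of a vertex $v$ lists one bit for every path through $v$. A unary literal enforces this format and the conditions of all nodes $j$ with $w_j=v$. For each used edge $e$, add a positive literal. Its tuples are obtained by choosing one bit for each path met by $e$ and writing that bit into all vertices of the path in $e$. There are at most $2^{6r}$ such tuples.

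These literals force each path to carry a single bit. So the query has an answer exactly when $\varphi$ is satisfiable. For Max-CSP, maximize the number of satisfied literals. ∎

### 6.2 Encoding with a Switchboard

With a switchboard we cannot fix the paths in advance. Instead, a solution has to exhibit its own linkage. We express this through an intermediate problem.

A *rule system* over $H$ gives each vertex $v$ a finite domain $D_v$ and lists rules $(v,x,e,R)$. Here $v\in e$, $x\in D_v$, and $R$ is a list of tuples on $e$ that all have value $x$ at $v$. The value $x$ at $v$ *triggers* the rule. An assignment *violates* the rule if it triggers it and its restriction to $e$ is not in $R$. A *solution* violates no rule.

**Lemma 6.3.** *Let $k\ge16$. From a $k$-switchboard and a $k$-small formula $\varphi$ one can compute, in time $n^{O(r^2)}$, a rule system that has a solution if and only if $\varphi$ is satisfiable. Each value triggers at most $r+1$ rules, and the entries of each listed tuple trigger at most $7r(r+1)$ rules in total.*

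*Proof.* Orient $\Gamma_\varphi$ from the clauses towards the variables. Each arc $(j,j')$ carries $k$ tests, and we discard all other tests. For a test $\theta$ on this arc, write $e_\theta$ for its edge. Call its vertex for index $j$ the *tail* $v_\theta$, and its vertex for index $j'$ the *head*.

For $\theta\ne\theta'$, some linkage passes $\theta$ and avoids $\theta'$. Hence $v_\theta\notin e_{\theta'}$. In particular, different tests have different tails.

*States.* Every node of $\Gamma_\varphi$ takes a state, which may *block* one test and may *require* some tests.

- A clause node blocks one test on one of its outgoing arcs.
- A subdivision node either blocks one test on its outgoing arc, or requires all tests on its incoming arc.
- A variable node takes a truth value. It requires all tests on those incoming arcs whose literal is false under this value.

A choice of states is *consistent* if no test is both blocked and required. In a consistent choice, the block of each clause propagates to a variable that makes the corresponding literal true. Conversely, given a satisfying assignment, choose a true literal in each clause. Block an arbitrary test on each arc of the route to that literal's variable, and let all other subdivision nodes require their incoming tests. This choice is consistent. So consistent states exist exactly when $\varphi$ is satisfiable.

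For a state $\sigma$, let $Q(\sigma)$ be the set of heads of the tests it requires.

*Domains.* For a node $j$, a *$j$-token* consists of a state $\sigma$ of $j$, an index in $\{0,\dots,n\}$, a counter in $\{0,\dots,n\}$, and possibly a pointer $(e,u)$. A value of a vertex $v$ is a set of at most $r$ tokens for distinct nodes, subject to three conditions.

- (D1) The vertex $a_j$ holds a $j$-token, with index $0$ and counter $[a_j\in Q(\sigma)]$.
- (D2) A $j$-token at $v\ne b_j$ has a pointer $(e,u)$ with $v,u\in e$. A $j$-token at $b_j$ has no pointer, and its counter is $|Q(\sigma)|$.
- (D3) A $j$-token is never at the tail of a test that its state blocks.

*Rules.* A tuple on $e$ is *sparse* if at most $7r$ vertices of $e$ are tails or hold a token. We impose the following rules.

- (R1) Suppose $v$ holds a $j$-token with state $\sigma$, index $i$, counter $c$ and pointer $(e,u)$. Then the tuple on $e$ is sparse, and $u$ holds a $j$-token with state $\sigma$, index $i+1$ and counter $c+[u\in Q(\sigma)]$.
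- (R2) Suppose $\theta$ lies on an arc leaving $j$ and $v_\theta$ holds no $j$-token. Then no vertex of $e_\theta$ holds a token.

There are $n^{O(1)}$ tokens, $n^{O(r)}$ values and $n^{O(r^2)}$ sparse tuples. A value triggers at most $r$ rules of kind (R1) and one of kind (R2). The only tuple allowed by (R2) is sparse, since $e_\theta$ contains just one tail. A vertex that is not a tail and holds no token triggers nothing. This gives the stated bounds.

*Soundness.* Take a solution. Following pointers from any $j$-token increases the index, so it leads to the unique $j$-token at $b_j$. All $j$-tokens therefore have the same state $\sigma_j$.

The pointers starting at $a_j$ visit distinct vertices, since a vertex holds at most one $j$-token. The counter then shows that they visit all of $Q(\sigma_j)$. So the head of every required test holds a token.

If $\sigma_j$ blocks $\theta$, then $v_\theta$ holds no $j$-token by (D3). By (R2), the head of $\theta$ holds no token, so $\theta$ is not required. The states are consistent.

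*Completeness.* Take a satisfying assignment. Choose consistent states as above, picking the blocked test on each selected arc uniformly and independently among its $k$ tests. Any $i$ given tests are then all blocked with probability at most $k^{-i}$.

For each edge $f$ of $H$ that contains at least $4r+2$ tails, fix $4r+2$ of them. The probability that at least $2r+2$ of these belong to blocked tests is at most

$$2^{4r+2}k^{-2r-2}\le(4/k)^{2r+2}\le k^{-r-1}<1/n,$$

where we used $k\ge16$. So we can choose the blocked tests such that every edge with at least $4r+2$ tails contains more than $2r$ tails of unblocked tests.

By shattering, some linkage with ends $(a_j,b_j)$ avoids all blocked tests and passes all others. The tails of unblocked tests lie on its paths, and a used edge contains at most $2r$ vertices of these paths. Hence every used edge contains at most $4r+1$ tails.

For each node $j$ of $\Gamma_\varphi$, place $j$-tokens along $P_j$, with the chosen state and with indices, counters and pointers following the path. Conditions (D1) and (D2) hold because required tests are passed. Condition (D3) holds because blocked tests are avoided. Rule (R1) holds because at most $(4r+1)+2r\le7r$ vertices of a used edge are tails or hold a token. Finally, if $v_\theta$ holds no $j$-token as in (R2), then $\theta$ is not passed. It is therefore avoided, and (R2) holds. ∎

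*Proof of Theorem 6.1.* By Theorem 5.1 and Lemma 6.2, it remains to decide whether the rule system of Lemma 6.3 has a solution.

For Max-CSP, maximize over assignments $a$ the sum

$$\sum_v[a(v)\in D_v]+\sum_{(v,x,e,R)}\bigl([a(v)\ne x]+[a|_e\in R]\bigr).$$

Each rule contributes $0$ if it is violated and $1$ otherwise. So the optimum equals the number of vertices plus the number of rules exactly when there is a solution.

For #CQ¬, fix an integer $y\ge0$. Extend each value by one *tag* from $\{0,\dots,y\}$ for every rule it triggers. Unary positive literals enforce the extended domains. For each rule $(v,x,e,R)$, a negative literal on $e$ forbids the tuples whose untagged part is in $R$ and whose tag for this rule is non-zero. Its relation has at most $|R|(y+1)^{7r(r+1)}$ tuples.

Fix an untagged assignment $a$. A triggered rule leaves one choice for its tag if it is not violated, and $y+1$ choices if it is. The number of answers is therefore

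$$\sum_a(y+1)^{\text{number of rules violated by }a}.$$

This is a polynomial in $y$ of degree at most $(r+1)n$. We interpolate it from the oracle's answers for $y=0,\dots,(r+1)n$. Its value at $y=-1$ is the number of solutions. All instances have size $n^{O(r^2)}$. ∎

### 6.3 The Dichotomy

*Proof of Theorem 1.2.* Part (1) follows from Theorem 3.4.

For (2), there is an $\varepsilon\in(0,1)$ such that $\mathcal H$ contains hypergraphs of arbitrarily large size $n$ with $\mathrm{rd}(H)\ge n^\varepsilon$. We may assume $c_1\ge1$. Put $k=\lfloor n^{(\varepsilon/2c_1)^2}\rfloor$. For large $n$, Theorem 6.1 applies with $r=O(\varepsilon^{-2})$. Its reduction thus runs in time $n^C$ for a constant $C$ depending only on $\varepsilon$.

Suppose the problem is solvable in time $O(2^{\|I\|^{\gamma'}})$. Hard-wiring the advice gives circuits of size $2^{O(n^{C\gamma'})}$ for 3-SAT on $\Omega(k)$ clauses, for infinitely many $k$. For sufficiently small $\gamma'$, this contradicts Hypothesis 1.1. ∎

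The same argument bounds how far any future polynomial-time island can extend.

**Corollary 6.4.** *Assume Hypothesis 1.1. If #CQ¬ or Max-CSP over $\mathcal H$ is solvable in polynomial or quasi-polynomial time, then every $H\in\mathcal H$ of size $n$ has $\mathrm{rd}(H)\le2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* The reduction of Theorem 6.1 always runs in time $2^{O(\log^3n)}$. Whenever it applies, we obtain circuits of size $2^{(\log n)^b}$, for a constant $b$ independent of $k$. Take $k=\lceil(\log n)^{2b/\gamma}\rceil$. For large $n$, Hypothesis 1.1 excludes such circuits, so $\mathrm{rd}(H)\le2^{c_1\sqrt{\log n\log k}}$. ∎

## 7 Conclusion & Outlook

Under Hypothesis 1.1, one branching algorithm solves #CQ¬ and Max-CSP in subexponential time on every hypergraph class on which any algorithm does. The proof rests on an unconditional theorem that explains large rejection depth by one of two obstructions.

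Three questions remain open.

1. **The decision problem.** Our switchboard reduction needs rewards or interpolation to express its rules. We do not know the corresponding classification for deciding queries with negation, or for SAT.
2. **A finer scale.** Polylogarithmic rejection depth gives quasi-polynomial time, while Corollary 6.4 gives a weaker necessary condition. Closing this gap would classify quasi-polynomial time.
3. **β-hypertree width.** We do not know whether a switchboard of polynomial order forces large β-hypertree width. This bears directly on whether SAT is solvable in subexponential time under bounded β-hypertree width.
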